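\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A lossless transfer of restricted isometry bounds\\ from sparse vectors to algebraic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak restricted isometry property (RIP) asks for a lower bound on sparse vectors and for bounded columns. Zhang extended it to arbitrary sets of atoms. We ask whether the sparse version already implies the general one once the column signs are randomized. We prove that a quadratic form which is nonnegative on $k$-sparse vectors is, after a random change of signs, nonnegative on any given algebraic cone $V$ with $\dim V+\log\deg V\le ck$, with probability at least $1-2e^{-ck}$. So a lower RIP bound of order $k$ passes \textsl{with the same constant}, and with no upper bound assumed, to $e^{ck}$ points, to subspaces of dimension $ck$, and to $d\times d$ matrices of rank $ck/d$. These sizes are optimal up to the absolute constant $c$.
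\end{abstract}

\section{Introduction}
Lecu\'e and Mendelson \cite{LM} showed that sparse recovery needs the upper half of the RIP only on single columns. Zhang \cite{Z} formulated this weak RIP for an arbitrary set of atoms and deduced from it the robust width property of Cahill and Mixon \cite{CM}. His hypothesis has to be verified separately for each set of atoms. In this note we ask whether the weak RIP for sparse vectors already contains the other instances, such as low-rank matrices, if the columns are multiplied by random signs.

For the two-sided RIP, transfers of this kind are known. Krahmer and Ward \cite{KW} treated finite sets, and Yap, Wakin and Rozell \cite{YWR} treated manifolds. Oymak, Recht and Soltanolkotabi \cite{ORS} and Mendelson \cite{M} treated all sets of small Gaussian width. These theorems need both halves of the RIP, and they enlarge the distortion by a constant factor (the factor is $4$ in \cite{KW}). They do not apply under the weak RIP, and we shall see that Gaussian width alone is then insufficient.

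We show that for algebraic models each half of the RIP transfers by itself, and that its constant does not change. To our knowledge this is new even for a single vector, and even for matrices with the two-sided RIP. As a consequence, the weak RIP implies Zhang's generalized weak RIP, with parameters that are optimal for low-rank matrices up to absolute constants.

\section{Weak RIP and algebraic complexity}
\subsection{Weak RIP and robust width}
Let $\Phi:\RR^n\to\mathbb{F}^m$ be linear, where $\mathbb F$ is $\RR$ or $\CC$, and let $\Sigma_k$ be the set of $k$-sparse vectors, $1\le k\le n$. We write $\alpha_k(\Phi)$ and $\beta_k(\Phi)$ for the minimum and the maximum of $\|\Phi x\|_2$ over unit vectors $x\in\Sigma_k$. The diagonal matrix with diagonal $x$ is $D_x$, and $\xi$ is uniformly distributed on $\{\pm1\}^n$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

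\begin{definition}[weak RIP, \cite{LM}]
For $\alpha,\beta>0$, the operator $\Phi$ has the $(k,\alpha,\beta)$-weak RIP if $\alpha_k(\Phi)\ge\alpha$ and $\beta_1(\Phi)\le\beta$.
\end{definition}

A set of atoms is a symmetric set $\cB$ of unit vectors that spans $\RR^n$. The $r$-simple set $\cA_r$ consists of the nonnegative combinations of $r$ atoms. The atomic norm $\|\cdot\|_\cB$ is the gauge of the convex hull of $\cB$.

\begin{definition}[generalized weak RIP, \cite{Z}]
The operator $\Phi$ has the $(r,\alpha,\beta)$-generalized weak RIP if $\|\Phi x\|_2\ge\alpha\|x\|_2$ on $\cA_r$ and $\|\Phi b\|_2\le\beta$ on $\cB$.
\end{definition}

\begin{definition}[robust width, \cite{CM}]
The operator $\Phi$ has the $(\rho,\widetilde\alpha)$-robust width property if $\|x\|_2>\rho\|x\|_\cB$ implies $\|\Phi x\|_2\ge\widetilde\alpha\|x\|_2$.
\end{definition}

\subsection{Algebraic complexity}
For an algebraic set $V\subset\CC^n$, let $\dim V$ be the largest dimension of an irreducible component, and let $\deg V$ be the sum of the degrees of all irreducible components. We use two classical facts.
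\begin{enumerate}
\item[(A1)] Intersection with an affine subspace does not increase the degree. Passing to the closure of a linear image increases neither the dimension nor the degree. Degrees multiply under Cartesian products. See \cite{H}.
\item[(A2)] Let $Y$ be irreducible of dimension $d\ge1$, and let $z\in Y$. The $2d$-dimensional volume of the part of $Y$ within distance $u$ of $z$ lies between $v_du^{2d}$ and $(\deg Y)v_du^{2d}$, where $v_d=\pi^d/d!$. This follows from Lelong's monotonicity theorem; see \cite{Ch}.
\end{enumerate}

\begin{definition}[algebraic complexity]
For a nonempty set $\cA\subset\RR^n$, let $\kappa(\cA)$ be the minimum of $\dim V+\log\deg V$ over all algebraic cones $V\subset\CC^n$ that contain $\cA$.
\end{definition}

By (A1),
\begin{equation}\label{sub}
\kappa(\cA+\cA')\le\kappa(\cA)+\kappa(\cA'),\qquad \kappa(\cA_r)\le r\kappa(\cB).
\end{equation}
A union of $N$ subspaces of dimension $d$ has $\kappa\le d+\log N$. This covers finite sets and vectors that are sparse in an arbitrary dictionary. Rank-one tensors of format $d_1\times\dots\times d_p$ lie on the cone over a Segre variety, whose degree is a multinomial coefficient. They therefore have $\kappa\le(1+\log p)(d_1+\dots+d_p)$. In particular, the $d\times d$ matrices of rank at most $r$ have $\kappa\le4rd$.

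The next lemma is a standard consequence of (A2). Covering bounds for real varieties, with applications to sketching, appear in \cite{ZK}.

\begin{lemma}\label{net}
Let $T$ be a subset of the unit ball of $\RR^n$ that lies in an algebraic set $Y\subset\CC^n$. For $0<\epsilon\le2$, the set $T$ has an $\epsilon$-net with at most $(\deg Y)(6/\epsilon)^{2\dim Y}$ points. For $t\ge1$,
$$\Big\|\sup_{z\in T}|\langle z,\xi\rangle|\Big\|_{L^t}\le C\sqrt{\dim Y+\log\deg Y+t}.$$
\end{lemma}

\begin{proof}
Take $\epsilon$-separated points of $T$ on one component $Y_0$ of $Y$. The open balls of radius $\epsilon/2$ around them are disjoint and lie within distance $3$ of the first point. By (A2) there are at most $(\deg Y_0)(6/\epsilon)^{2\dim Y_0}$ such points, and this is also true if $\dim Y_0=0$. Summing over the components gives the first claim. The second follows from the tail form of Dudley's inequality \cite[Theorem 8.1.6]{V}.
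\end{proof}

\subsection{Probabilistic estimates}
We also need three standard estimates.
\begin{enumerate}
\item[(P1)] If $B$ is symmetric and $\Omega$ is an $n\times q$ standard Gaussian matrix, then
$$\EE\|\Omega^TB\Omega\|_\op\le C\big(|\tr B|+\sqrt q\,\|B\|_F+q\|B\|_\op\big).$$
This is Bernstein's inequality for $(\Omega v)^TB(\Omega v)$, combined with a union bound over a $1/4$-net of unit vectors $v\in\RR^q$.
\item[(P2)] All $s$ singular values of an $s\times4s$ standard Gaussian matrix are at least $\sqrt s/2$, with probability at least $1-e^{-s/8}$ \cite[Theorem 9.26]{FR}.
\item[(P3)] Let $\cM$ be a finite set of symmetric matrices, let $\xi'$ be an independent copy of $\xi$, and let $t\ge1$. By decoupling \cite[Theorem 8.11]{FR},
$$\Big\|\max_{N\in\cM}|\xi^TN\xi-\tr N|\Big\|_{L^t}\le4\Big\|\max_{N\in\cM}|\langle N\xi,\xi'\rangle|\Big\|_{L^t}.$$
\end{enumerate}

\section{Main results}
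The transfer rests on the following statement about quadratic forms.

\begin{theorem}[positivity on sparse vectors implies positivity on algebraic sets]\label{main}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $Q$ be a real symmetric $n\times n$ matrix with $y^TQy\ge0$ for all $y\in\Sigma_k$, and let $\cA\subset\RR^n$ satisfy $\kappa(\cA)\le c_0k$. Then, with probability at least $1-2e^{-c_0k}$,
$$(D_\xi x)^TQ(D_\xi x)\ge0\qquad\text{for all }x\in\cA.$$
\end{theorem}

The expression above equals $\xi^TM_x\xi$, where $M_x=D_xQD_x$. It need not concentrate, since a few eigenvalues of $M_x$ may dominate the rest. Step 1 of the proof shows that only positive eigenvalues can dominate. Step 2 cuts them down by an operation that is rational in $x$. Step 3 bounds the degree of this operation, and Step 4 turns the degree bound into uniform concentration.

Several of the tools are borrowed. The eigenvalue constraint in Step 1 was studied in \cite{BDSS}, and the manipulations of symmetric polynomials there are classical; compare \cite{LT}. The operation in Step 2 is a regularized form of the Nystr\"om approximation; see \cite{HMT}. Step 4 begins with decoupling, as in \cite{KMR}, but avoids entropy estimates in the operator norm.

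\begin{proof}
We may assume that $k$ exceeds any fixed absolute constant, because otherwise a small $c_0$ makes the claim empty. Choose a cone $V\supset\cA$ that attains $\kappa(\cA)$. Put $s=\lfloor k/2\rfloor-1$. Let $t$ be an integer, to be fixed at the end, with
$$\max\{2,\ \dim V+\log\deg V\}\le t\le s.$$

Let $E$ be the set of $\eta\in\{\pm1\}^n$ for which some $x(\eta)\in V\cap\RR^n$ satisfies $\eta^TM_{x(\eta)}\eta<0$. We must bound $\PP(\xi\in E)$, and we assume that $E$ is nonempty. These finitely many strict inequalities survive when a small multiple of $I$ is added to $Q$. So we may assume that all principal submatrices of $Q$ of order at most $k$ are positive definite.

\medskip
\textbf{Step 1:} \emph{Fix $\eta\in E$. After a rescaling of $x=x(\eta)$, we have $M_x=B+P$, where $P\succeq0$ has rank at most $s$ and}
\begin{equation}\label{B}
s\le\tr B\le2s,\qquad\|B\|_\op\le1,\qquad\|B\|_F^2\le3s.
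\end{equation}

Let $S_j$ be the $j$th elementary symmetric polynomial, with $S_0=1$. Let $\Gamma_j$ be the set of real vectors, of any length, at which $S_1,\dots,S_j$ are positive. Newton's inequalities give $jS_j^2\ge(j+1)S_{j-1}S_{j+1}$ at every real vector. This has two consequences.
\begin{enumerate}
\item[i)] On $\Gamma_j$ the ratios $iS_i/S_{i-1}$, $1\le i\le j$, are nonincreasing. Hence $jS_j\le S_1S_{j-1}$.
\item[ii)] Deleting an entry $a$ from a vector in $\Gamma_j$ leaves a vector in $\Gamma_{j-1}$. To see this, let $S_i'$ refer to the shorter vector, so that $S_i=S_i'+aS_{i-1}'$. Suppose that $i\le j-1$ is the first index with $S_i'\le0$. From $S_i>0$ and $S_{i+1}>0$ we get $aS_{i-1}'>|S_i'|$ and $S_{i+1}'>a|S_i'|$. Thus $S_{i-1}'S_{i+1}'>(S_i')^2$, contrary to Newton's inequality.
\end{enumerate}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M_x$. Since $\eta^TM_x\eta<0$, the vector $x$ has more than $k$ nonzero entries. Hence, for $j\le k$,
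$$S_j(\lambda)=\sum_{|J|=j}\det(Q_{J,J})\prod_{i\in J}x_i^2>0.$$
By ii), the vector $\nu=(\lambda_{s+1},\dots,\lambda_n)$ lies in $\Gamma_{k-s}\subset\Gamma_{s+2}$. In particular $\tau=S_1(\nu)>0$ and $\lambda_{s+1}>0$. Since $V$ is a cone, we can rescale $x$ so that
$$\max\{\tau/s,\ \lambda_{s+1}\}=1.$$

Let $\nu^{(i)}\in\Gamma_{s+1}$ be $\nu$ without its $i$th entry. Applying i) to $\nu^{(i)}$ gives
$$0<S_{s+1}(\nu)=S_{s+1}(\nu^{(i)})+\nu_iS_s(\nu^{(i)})\le\frac{\tau+s\nu_i}{s+1}\,S_s(\nu^{(i)})\le2S_s(\nu^{(i)}).$$
It follows that $\nu_i>-\tau/s\ge-1$. It also follows that
$$\frac12S_{s+1}(\nu)\sum_i\nu_i^2\le\sum_i\nu_i^2S_s(\nu^{(i)})=\tau S_{s+1}(\nu)-(s+2)S_{s+2}(\nu)\le\tau S_{s+1}(\nu),$$
so $\sum_i\nu_i^2\le2s$.

Let $B$ have the eigenvectors of $M_x$ and the eigenvalues $\min\{\lambda_i,1\}$, and put $P=M_x-B$. Then $P\succeq0$ has rank at most $s$, and $s\lambda_{s+1}+\tau\le\tr B\le s+\tau$. This proves \eqref{B}. From now on every $x(\eta)$ is scaled in this way.

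\medskip
\textbf{Step 2:} For $G\in\RR^{n\times4s}$ define
$$N_x=M_x-M_xG(I+G^TM_xG)^{-1}G^TM_x$$
whenever the inverse exists. \emph{There are a matrix $G$ and a set $E'\subset E$ with $|E'|\ge|E|/2$ such that, for $\eta\in E'$ and $x=x(\eta)$, the matrix $N_x$ is defined and}
\begin{equation}\label{N}
N_x\preceq M_x,\qquad\tr N_x\ge s/2,\qquad\|N_x\|_\op\le C,\qquad\|N_x\|_F\le C\sqrt s.
\end{equation}

Fix $\eta\in E$, and let $B,P$ come from Step 1. Let $U$ be an $n\times s$ matrix with orthonormal columns whose range contains that of $P$. Let $\Omega$ be an $n\times4s$ standard Gaussian matrix. Apply (P1) to $B$ and $B^2$, and then use Markov's inequality and (P2). There is an absolute constant $C_1$ such that, with probability at least $1/2$,
$$\|\Omega^TB\Omega\|_\op\le C_1s,\qquad\|B\Omega\|_\op^2\le C_1s,\qquad\sigma_{\min}(U^T\Omega)\ge\sqrt s/2.$$
On this event $G=\Omega/\sqrt{16C_1s}$ satisfies
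$$\|G^TBG\|_\op\le\tfrac1{16},\qquad\|BG\|_\op^2\le\tfrac1{16},\qquad\|BG\|_F^2\le\tfrac s4,\qquad\sigma_{\min}(U^TG)\ge c.$$
Then $I+G^TM_xG\succeq I+G^TBG\succeq I/2$, and completing the square gives
\begin{equation}\label{var}
y^TN_xy=\min_{v\in\RR^{4s}}\big\{(y-Gv)^TM_x(y-Gv)+\|v\|_2^2\big\}.
\end{equation}

The choice $v=0$ shows that $N_x\preceq M_x$. Since $M_x\succeq B$, the expression in braces is at least
$$y^TBy-2\langle v,G^TBy\rangle+\tfrac12\|v\|_2^2\ \ge\ y^TBy-2\|G^TBy\|_2^2.$$
Hence $N_x\succeq B-2BGG^TB$. This gives $\tr N_x\ge s/2$ and $N_x\succeq-2I$.

For an upper bound, choose $v$ with $U^TGv=U^Ty$ and $\|v\|_2\le C\|y\|_2$. Then $P(y-Gv)=0$, and \eqref{var} gives
$$y^TN_xy\le y^TBy-2\langle v,G^TBy\rangle+v^T(I+G^TBG)v\le C\|y\|_2^2.$$
Thus $\|N_x\|_\op\le C$. Since $N_x-B$ has rank at most $5s$, we also get $\|N_x\|_F\le\|B\|_F+C\sqrt s\le C\sqrt s$.

So \eqref{N} holds with probability at least $1/2$ for each $\eta\in E$. The law of $G$ does not depend on $\eta$, so some $G$ works for at least half of $E$. We fix this $G$ and put
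$$\cM=\{N_{x(\eta)}:\eta\in E'\}.$$
This is a deterministic finite set of symmetric matrices.

\medskip
\textbf{Step 3:} \emph{For every subspace $R\subset\RR^n$ with $\dim R\le t$, the set $\cM R=\{N\omega:N\in\cM,\ \omega\in R\}$ lies in an algebraic set $Y$ with}
\begin{equation}\label{deg}
\dim Y\le2t,\qquad\deg Y\le2^t\binom{6s}{t}\deg V.
\end{equation}

The entries of $N_x$ are rational functions of degree $O(s)$ in $x$, and using only this would cost a factor $\log k$ in the theorem. Instead we keep the minimizer in \eqref{var} as an unknown. If $I+G^TM_xG$ is invertible, then
\begin{equation}\label{lin}
G^TM_x(\omega-Gv)=v
\end{equation}
has exactly one solution $v$, and this solution satisfies $M_x(\omega-Gv)=N_x\omega$.

Let $V_0$ be an irreducible component of $V$, of dimension $d\le t$, and put $q=\dim R+4s$. Consider
$$X=\{(1,x)\otimes(1,x)\otimes(1,\omega,v):\ x\in V_0,\ \omega\in R\otimes\CC,\ v\in\CC^{4s}\}.$$
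This variety is isomorphic to $V_0\times\CC^q$. It is an affine chart of the embedding of bidegree $(2,1)$ of $\overline{V_0}\times\mathbf P^q$, where $\overline{V_0}$ is the projective closure. If $h$ is the Hilbert polynomial of $\overline{V_0}$, then the embedded product has Hilbert polynomial $j\mapsto h(2j)\binom{j+q}{q}$. Comparing leading coefficients gives
$$\deg X=2^d\binom{d+q}{d}\deg V_0\le2^t\binom{6s}{t}\deg V_0.$$

Since $M_x$ is quadratic in $x$, the equations \eqref{lin} are linear in the coordinates of the tensor. By (A1) they cut out a subset of $X$ of degree at most $\deg X$. Keep only those of its components on which $\det(I+G^TM_xG)$ is not identically zero. On a dense open part of such a component, $v$ is determined by $(x,\omega)$. So the component has dimension at most $d+\dim R\le2t$.

The vector $M_x(\omega-Gv)$ is also linear in the coordinates of the tensor. Let $Y$ be the union, over all $V_0$ and all retained components, of the closures of the images under this linear map. Then $\cM R\subset Y$, and (A1) gives \eqref{deg}.

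\medskip
\textbf{Step 4:} \emph{We have}
\begin{equation}\label{chaos}
\Big\|\max_{N\in\cM}|\xi^TN\xi-\tr N|\Big\|_{L^t}\le C_2\sqrt{st}\,\log(es/t).
\end{equation}

For a subspace $R$ with $\dim R\le t$, put
$$F_R(y)=\sup\{|\langle z,y\rangle|:z\in\cM R,\ \|z\|_2\le1\}.$$
Since $\cM R$ is a cone, $|\langle z,y\rangle|\le\|z\|_2F_R(y)$ for all $z\in\cM R$. By \eqref{deg} and Lemma \ref{net},
\begin{equation}\label{W}
\|F_R(\xi)\|_{L^t}\le W:=C\sqrt{t\log(es/t)}\qquad\text{for every such }R.
\end{equation}

Put $L(\xi)=\max_{N\in\cM}\|N\xi\|_2$. Condition on $\xi$, and apply \eqref{W} to $\xi'$ and the line $R=\RR\xi$. This gives
\begin{equation}\label{first}
\Big\|\max_{N\in\cM}|\langle N\xi,\xi'\rangle|\Big\|_{L^t}\le W\,\|L(\xi)\|_{L^t}.
\end{equation}

To bound $L$, let $H$ be an independent $n\times t$ standard Gaussian matrix. For every $N\in\cM$,
$$\|H^TN\xi\|_2=\max_{\|u\|_2=1}\langle NHu,\xi\rangle\le\|NH\|_\op\,F_{\ran H}(\xi).$$
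For fixed $\xi$, the left side has mean at least $c\sqrt t\,\|N\xi\|_2$. By \eqref{N} and (P1), applied to $N^2$, we have $\EE\|NH\|_\op^2\le Cs$. The Cauchy--Schwarz inequality therefore gives
$$\|N\xi\|_2\le C\sqrt{s/t}\,\big(\EE_HF_{\ran H}(\xi)^2\big)^{1/2}.$$
The right side does not depend on $N$, so it bounds $L(\xi)$. Since $t\ge2$, Jensen's inequality and \eqref{W} yield $\|L(\xi)\|_{L^t}\le C\sqrt{s/t}\,W$. Together with \eqref{first} and (P3), this proves \eqref{chaos}.

\medskip
\textbf{Step 5:} Choose an absolute constant $\theta\in(0,1)$ such that $C_2\sqrt u\log(e/u)\le1/(2e)$ for $0<u\le\theta$. Put $t=\lfloor\theta s\rfloor$. For large $k$ we have $t\ge\theta k/4\ge2$, so this choice is admissible when $c_0\le\theta/4$.

If $\eta\in E'$ and $N=N_{x(\eta)}$, then \eqref{N} gives $\eta^TN\eta<0$ and $\tr N\ge s/2$. By \eqref{chaos} and Markov's inequality,
$$\PP(\xi\in E)\le2\,\PP(\xi\in E')\le2\,\PP\Big(\max_{N\in\cM}|\xi^TN\xi-\tr N|\ge s/2\Big)\le2e^{-t}\le2e^{-c_0k}.$$
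This is the required bound.
\end{proof}

We now return to compressed sensing. Part a) of the next theorem is the lossless transfer, and part b) answers the question of the introduction. Part c) gives robust width; its proof adapts the use of Maurey's empirical method in \cite{LM,Z}.

\begin{theorem}[weak RIP implies generalized weak RIP]\label{cs}
Let $\Phi:\RR^n\to\mathbb F^m$ be linear, let $\cB$ be a set of atoms, and let $r$ and $l\le k$ be positive integers.
\begin{enumerate}
\item[a)] If $\kappa(\cA)\le c_0k$, then each of the following holds with probability at least $1-2e^{-c_0k}$:
\begin{align*}
\|\Phi D_\xi x\|_2&\ge\alpha_k(\Phi)\|x\|_2\quad\text{for all }x\in\cA,\\
\|\Phi D_\xi x\|_2&\le\beta_k(\Phi)\|x\|_2\quad\text{for all }x\in\cA.
\end{align*}
\item[b)] Suppose that $\Phi$ has the $(k,\alpha,\beta)$-weak RIP, that $r\kappa(\cB)\le c_0k$, and that $\kappa(\cB)\le c_0l$. With probability at least $1-4e^{-c_0l}$, the operator $\Phi D_\xi$ has the $(r,\alpha,\beta_l(\Phi))$-generalized weak RIP. Moreover,
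$$\beta_l(\Phi)^2\le\alpha^2+l(\beta^2-\alpha^2).$$
\item[c)] Suppose that $\Phi$ has the $(k,\alpha,\beta)$-weak RIP, that $\kappa(\cB)\le l$, and that $2rl\log(en)\le c_0k$. With probability at least $1-3e^{-c_0l}$,
$$\|\Phi D_\xi x\|_2^2\ge\alpha^2\|x\|_2^2-\frac{C\beta^2}{r}\|x\|_\cB^2\qquad\text{for all }x\in\RR^n.$$
In that case $\Phi D_\xi$ has the $(\rho,\widetilde\alpha)$-robust width property with $\widetilde\alpha^2=\alpha^2-C\beta^2/(\rho^2r)$, whenever this number is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Apply Theorem \ref{main} to the forms $\|\Phi y\|_2^2-\alpha_k(\Phi)^2\|y\|_2^2$ and $\beta_k(\Phi)^2\|y\|_2^2-\|\Phi y\|_2^2$.

b) By \eqref{sub}, we can apply the lower bound of a) to $\cA_r$. Apply the upper bound to $\cB$, with $l$ in place of $k$. On any $l$ coordinates the form $\|\Phi y\|_2^2-\alpha^2\|y\|_2^2$ is positive semidefinite and has trace at most $l(\beta^2-\alpha^2)$. This gives the bound on $\beta_l(\Phi)$.

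c) Consider the seminorm
$$p(z)=\min_{h\in\RR^n}\big\{\|\Phi(z-h)\|_2+\beta\|h\|_1/\sqrt l\big\}.$$
For fixed $y$, the function $u\mapsto p(D_uy)$ is convex and $\beta\|y\|_2/\sqrt l$-Lipschitz, and $\EE p(D_\xi y)\le\beta\|y\|_2$. Talagrand's inequality for convex Lipschitz functions \cite[Theorem 5.2.16]{V} gives
\begin{equation}\label{tal}
\PP\Big(p(D_\xi y)>\beta\|y\|_2\big(1+C\sqrt{w/l}\big)\Big)\le2e^{-w}\qquad(w>0).
\end{equation}

Use the $2^{-i}$-nets of Lemma \ref{net} to write each atom as a telescoping sum over $i\ge0$. The $i$th term has norm at most $3\cdot2^{-i}$ and takes at most $e^{C(i+1)l}$ values. Apply \eqref{tal} to these values, with $w$ a large multiple of $(i+1)l$, and sum. With probability at least $1-e^{-l}$ we get $p(D_\xi b)\le C\beta$ for all $b\in\cB$. Thus
$$D_\xi b=y_b+h_b,\qquad\|\Phi y_b\|_2\le C\beta,\qquad\|h_b\|_1\le C\sqrt l.$$
By \eqref{sub}, $\kappa(\cA_r+\Sigma_{rl})\le2rl\log(en)$. So the lower bound of a) holds on $\cA_r+\Sigma_{rl}$ with probability at least $1-2e^{-c_0k}$. Fix $\xi$ with both properties.

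By homogeneity it suffices to prove $\alpha^2\|x\|_2^2\le\|\Phi D_\xi x\|_2^2+C\beta^2/r$ for $x$ in the convex hull of $\cB$. Take independent, identically distributed random atoms $b_1,\dots,b_r$ with finite support and mean $x$. Put $h=\EE h_{b_1}-\frac1r\sum_ih_{b_i}$, so that $\|h\|_1\le C\sqrt l$. Given the $b_i$, let $\widehat h$ be the average of $rl$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. If $h=0$, let $\widehat h=0$.

The vector $Z=\frac1r\sum_iD_\xi b_i+\widehat h$ lies in $D_\xi(\cA_r+\Sigma_{rl})$, and
$$Z-D_\xi x=\frac1r\sum_{i=1}^r(y_{b_i}-\EE y_{b_i})+(\widehat h-h).$$
The terms on the right are centered and uncorrelated. Therefore
$$\alpha^2\|x\|_2^2\le\alpha^2\EE\|Z\|_2^2\le\EE\|\Phi Z\|_2^2\le\|\Phi D_\xi x\|_2^2+\frac{C\beta^2}{r}+\frac{\beta^2\,\EE\|h\|_1^2}{rl},$$
and the last term is at most $C\beta^2/r$.
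\end{proof}

Take $d\times d$ matrices as an example, and let $k\ge Crd$. By part a), with high probability the rank-$r$ restricted isometry constant of $\Phi D_\xi$ is at most the order-$k$ restricted isometry constant of $\Phi$. Also with high probability, any two matrices of rank at most $r$ that fit the same data to within $\epsilon$ are at most $2\epsilon/\alpha_k(\Phi)$ apart, however large the columns of $\Phi$ are. Part c), combined with \cite[Theorem 3 and Section 4.4]{CM}, gives stable and robust recovery of rank $r$ by nuclear norm minimization under the weak RIP of order $C(\beta/\alpha)^2rd\log(ed)$. We do not claim that this last logarithm is necessary.

Our final result shows that Theorem \ref{main} and parts a) and b) of Theorem \ref{cs} are optimal up to absolute constants. It also shows that $\kappa$ cannot be replaced by the squared Gaussian width.

\begin{theorem}[sharpness]\leavevmode
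\begin{enumerate}
\item[a)] Suppose that $\cA$ contains a subspace of dimension $k+1$. There is $\Phi$ with $\alpha_k(\Phi)>0$ such that, for every $\xi$, the operator $\Phi D_\xi$ vanishes at a nonzero point of $\cA$. In particular, $k\ge rd$ is necessary for $d\times d$ matrices of rank $r\le d$.
\item[b)] There are $\Phi$ with $\alpha_k(\Phi)>0$ and $2^k$ nonzero vectors such that $\Phi D_\xi$ always annihilates one of them, and annihilates each with probability $2^{-k}$.
\item[c)] Let $0<\alpha\le\beta$. There is $\Phi$ on $\RR^{d\times d}$, with the $(k,\alpha,\beta)$-weak RIP for all $k$, such that for every $\xi$ some rank-one atom $b$ has $\|\Phi D_\xi b\|_2^2=\alpha^2+d(\beta^2-\alpha^2)$.
\item[d)] For every $k$ there are $n$, an operator $\Phi$ on $\RR^n$ with the $(k,1/3,\sqrt2)$-weak RIP, and a set $T$ of unit vectors with Gaussian width $\EE\sup_{x\in T}\langle g,x\rangle\le2$, such that $\ker(\Phi D_\xi)$ meets $T$ for every $\xi$.
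\end{enumerate}
\end{theorem}

\begin{proof}
a) Take a $k\times n$ Vandermonde matrix with distinct nodes. Any $k$ of its columns are independent, and the kernel of $\Phi D_\xi$ has codimension $k$. For the last claim, use the matrices supported on the first $r$ rows.

b) Let $n=k+1$, and let $\Phi$ be the orthogonal projection onto $\one^\perp$. Take the sign vectors with first entry $1$.

c) Let $\Phi x=(\alpha x,\sqrt{\beta^2-\alpha^2}\sum_{i,j}x_{ij})$. Let $b$ agree with $\xi/\sqrt d$ in its first row and vanish elsewhere.

d) Put $q=k^2$. Write $x=(u,h)$, where $u\in\RR^q$ and $h$ has one block $h_\eta\in\RR^{2q}$ for each $\eta\in\{\pm1\}^q$. Let $\Pi$ be the orthogonal projection of $\RR^{2q}$ onto $\one^\perp$, and define
$$\Phi(u,h)=\Big(u-\frac1k\sum_\eta\langle\one,h_\eta\rangle\,\eta,\ \ (\Pi h_\eta)_\eta\Big).$$
The columns have norm at most $\sqrt2$.

Let $x$ be $k$-sparse. Then $\|\Pi h_\eta\|_2^2\ge\frac12\|h_\eta\|_2^2$ for each $\eta$, so $\|h\|_2\le\sqrt2\|\Phi x\|_2$. The vector subtracted from $u$ has entries of size at most $\|h\|_1/k\le\|h\|_2/\sqrt k$. Restricting it to the support of $u$ gives $\|u\|_2\le\|\Phi x\|_2+\|h\|_2$. Hence $\|x\|_2\le3\|\Phi x\|_2$.

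Let $T_0$ consist of the vectors with $u=\one/k$, one block in $\{\pm1/(2q)\}^{2q}$, and all other blocks zero. Given $\xi$, let $\eta$ consist of its first $q$ entries. There is $x\in T_0$ for which $D_\xi x$ has $u=\eta/k$ and $h_\eta=\one/(2q)$, and then $\Phi D_\xi x=0$. By Gaussian concentration, the width of $T_0$ is
$$\EE\max_\eta\frac{\|g_\eta\|_1}{2q}\le1+\sqrt{\frac{2\log 2^q}{2q}}\le2.$$
All vectors of $T_0$ have the same norm, which exceeds $1$. Normalizing them gives $T$.
\end{proof}

\end{document}
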